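\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsc{CombAC}}

\title{Minimax-Optimal Adversarial Combinatorial Bandits\\ on Compressed Decision Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial combinatorial bandits with $d$ arms and $K$ super arms, where the decision set is given as a zero-suppressed binary decision diagram (ZDD) with $|V|$ vertices. Sakaue, Ishihata and Minato obtained $O(T^{2/3})$ high-probability regret in this setting. For every fixed $\eps>0$, we give an any-time algorithm whose regret against an adaptive adversary is $O(\sqrt{dT\ln(K/\delta)})$ with probability $1-\delta$. This is the minimax rate, with no extra logarithmic factor and no additive term. A round takes $O(d|V|(|V|/\delta)^{\eps}+d^3\ln(|V|/\delta))$ operations. We also prove that, unless $\mathrm{NP}=\mathrm{RP}$, this rate is unattainable in time polynomial in $|V|$, $T$ and $\ln(1/\delta)$. Under a slightly stronger assumption, such algorithms must lose a factor $(\ln d)^{1/2-o(1)}$, and a factor $O(\sqrt{\ln d})$ suffices.
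\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a player repeatedly selects an action and learns the cost of that action only. Performance is measured by the regret, the excess cost over the best fixed action. Small regret is possible with high probability even if the costs are set by an adversary who reacts to the player~\cite{auer}.

In the adversarial \emph{combinatorial multi-armed bandit} (CMAB) problem, the actions are \emph{super arms}: subsets of $d$ arms that belong to a \emph{decision set} $\cS$. Typical examples are the paths or the Steiner trees of an undirected network. The number $K=|\cS|$ is usually too large for enumeration. Sakaue, Ishihata and Minato~\cite{sim} therefore store $\cS$ in a ZDD~\cite{minato} with $|V|$ vertices. Their algorithm \textsc{CombWM} uses $O(d|V|)$ operations and one $d\times d$ pseudo-inversion per round. Depending on its tuning, it has high-probability regret or expected regret
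\begin{equation}\label{eq:old}
O\Big(\Big(\frac{d\lambda}{m}+\sqrt{\frac m\lambda\ln\frac K\delta}\Big)T^{2/3}\Big)
\qquad\text{or}\qquad
O\Big(\Big(\frac{d\lambda}{m}+\frac{m\ln K}{\lambda}\Big)\sqrt T\Big),
\end{equation}
respectively. Here $m=\max_{X\in\cS}|X|$, and $\lambda$ is the least non-zero eigenvalue of the second-moment matrix of the uniform distribution on $\cS$. The optimal high-probability rate is now known to be $\sqrt{dT\ln(K/\delta)}$~\cite{zl,bcc}. For general decision sets, however, the algorithm that attains it keeps a weight for every super arm.

In this paper we attain the optimal rate on every ZDD. Our algorithm, \alg\ (\textsc{ComBand} with Arc-wise Corrections), has regret $O(\eps^{-1}\sqrt{dT\ln(K/\delta)})$, and its running time exceeds that of \textsc{CombWM} by a factor of order $(|V|/\delta)^\eps$. It thus runs in polynomial time whenever $1/\delta$ is polynomial in $|V|$ and $T$. The algorithm controls the estimation error of each arc separately, so competing with a route costs about $\ln(|V|/\delta)$ per arc. We add shortcuts to the ZDD so that every super arm has a route with about $\ln K/\ln(|V|/\delta)$ arcs, and the two logarithms cancel. We then show that very high confidence has an unavoidable computational price, and we determine its exponent.

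\section{Related work}

The sharpest efficient results concern specific decision sets. For the paths of a directed acyclic graph (DAG) with $N$ arcs, Maiti et al.~\cite{maiti} obtain $\widetilde O(\sqrt{NT\ln K})$ regret with high probability. On a ZDD this gives $\widetilde O(\sqrt{|V|T\ln K})$, and $|V|$ can far exceed $d$: the largest Steiner tree instance in~\cite{sim} has $d=47$ and $|V|=933{,}394$. Concentration for individual arcs and shortcuts guided by path counts both appear in~\cite{maiti}, where the depth is reduced to $O(\ln K)$. For $m$-sets, Bacchiocchi et al.~\cite{bcc} achieve $O(\sqrt{dT\ln(K/\delta)})$ in polynomial time through a covariance inequality special to that family. They also prove that, for small $\delta$ and large $T$, every algorithm for $m$-sets suffers $\Omega(\sqrt{dT\ln(K/\delta)})$ regret with probability at least $\delta$. Since $m$-sets have ZDDs of size $O(dm)$, our rate is optimal in the worst case.

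For general decision sets, \textsc{ComBand}~\cite{cbl} with optimal-design exploration has pseudo-regret $O(\sqrt{dT\ln K})$~\cite{bck}; see~\cite{hk,wei} for efficient algorithms with pseudo-regret guarantees. High-probability bounds follow from adding a variance bonus~\cite{auer,bartlett}. Zimmert and Lattimore~\cite{zl} reach the optimal rate with a bonus that is quadratic in the action, which does not factor along a ZDD. The algorithm of Di and Gu~\cite{digu} also lists the actions. Polynomial-time algorithms for convex action sets achieve $\mathrm{poly}(d)\sqrt T$~\cite{lee} and $\widetilde O(d^2\sqrt T)$~\cite{zl} with high probability, and $\widetilde O(d^{3/2}\sqrt T)$ regret was recently obtained for convex losses~\cite{bjlr}.

Our computations extend the forward--backward method of~\cite{sim} by second-order expectation semirings~\cite{le}. Splitting the regret along a route is the performance-difference identity of reinforcement learning~\cite{kl}. Local updates with bonuses are used for adversarial Markov decision processes in~\cite{lwl}, and with aggregate feedback in~\cite{lm}. The transformation $\ln(1+z+z^2/2)$ is due to Catoni~\cite{catoni}. Our hardness proof builds on Feige's multi-prover system~\cite{feige}, on Hadamard encodings of label cover as in~\cite{cm}, and on a change of measure as in~\cite{gl}.

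\section{Adversarial CMAB}

Let $[d]=\{1,\dots,d\}$ be the set of arms, and let $\cS\subseteq2^{[d]}$ have $K\ge2$ members. Arms that occur in no super arm may be deleted, and we assume this has been done. We write $\one_X\in\{0,1\}^d$ for the indicator vector of $X$.

In round $t$, the adversary picks $\ell_t\in\R^d$ with $|\ell_t^\top\one_X|\le1$ for all $X\in\cS$. This choice may depend on all earlier rounds. The player draws $X_t\in\cS$ using fresh randomness and sees only $c_t=\ell_t^\top\one_{X_t}$. The regret is
\[
\Reg_T:=\sum_{t=1}^Tc_t-\min_{X\in\cS}\sum_{t=1}^T\ell_t^\top\one_X .
\]
The expected regret is $\E[\Reg_T]$, with the minimum inside the expectation. A guarantee is \emph{any-time} if it holds for each $T$ although the algorithm is not told $T$. As in~\cite{sim}, our upper bounds on running time count exact operations on real numbers, including elementary functions and Bernoulli draws. The hardness result concerns ordinary randomized algorithms.

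\section{Proposed algorithm for adversarial CMAB}\label{sec:alg}

\alg\ works on a \emph{route graph} $\Gamma$ with parameters $(N,H)$. This is a DAG with a root, a terminal and $N$ arcs, possibly parallel, where each arc $a$ carries a vector $\phi(a)\in\R^d$. A \emph{full route} is a directed path from the root to the terminal. For any function $h$ on arcs we write $h(R):=\sum_{a\in R}h(a)$. We require the following.
\begin{itemize}
\item Every vertex and arc lies on a full route, and every full route has at most $d$ arcs.
\item For every full route $R$, we have $\phi(R)=\one_X$ for some $X\in\cS$.
\item Every $X\in\cS$ arises in this way from some full route with at most $H$ arcs.
\end{itemize}

Positive arc weights $w$ define a distribution $q(R)\propto\prod_{a\in R}w(a)$ on full routes. It is the law of a random walk from the root that takes the arc $a=(v,v')$ with probability $\pi(a)=w(a)Z_{v'}/Z_v$, where $Z_v$ is the total weight of the paths from $v$ to the terminal. Let $\mathrm{sib}(a)$ be the set of arcs with the same tail as $a$, including $a$. We define
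\[
\overline h(a):=\sum_{a'\in\mathrm{sib}(a)}\pi(a')h(a'),\qquad
m(a):=\E_{R\sim q}[\phi(R)\mid a\in R],\qquad
\Delta(a):=m(a)-\overline m(a).
\]
For exploration we take a distribution $\rho$ on the arcs such that
\begin{equation}\label{eq:design}
m(a)m(a)^\top\preceq2d\,M(\rho)\quad\text{for all }a,\qquad M(\rho):=\sum_a\rho(a)m(a)m(a)^\top,
\end{equation}
and set $u(R):=\sum_a\rho(a)\,q(R\mid a\in R)$. This is an approximate optimal design for only $N$ vectors; Section~\ref{sec:dp} shows how to compute it.

\begin{algorithm}[ht]
\caption{\alg$(\Gamma,\delta)$. Steps involving $a$ are performed for every arc.}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\Lambda\gets H\ln(2N/\delta)$, \ $G_0(a)\gets0$
\FOR{$t=1,2,\dots$}
\STATE $\eta_t\gets\min\{1/(4d),\ \frac12\sqrt{\Lambda/(dt)}\}$, \ $\gamma_t\gets2d\eta_t$
\STATE Obtain $q_t,\pi_t,\Delta_t,u_t$ from the weights $w_t(a)=|\mathrm{sib}(a)|^{-1}\exp(\eta_tG_{t-1}(a)/2)$
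\STATE Draw $R_t\sim p_t:=(1-\gamma_t)q_t+\gamma_tu_t$, play $X_t$ with $\one_{X_t}=\phi(R_t)$, and observe $c_t$
\STATE $P_t\gets\E_{R\sim p_t}[\phi(R)\phi(R)^\top]$, \ $\hat\ell_t\gets c_tP_t^+\one_{X_t}$
\STATE $z_t(a)\gets\eta_t\hat\ell_t^\top\Delta_t(a)$, \ $\sigma_t(a)\gets\Delta_t(a)^\top P_t^+\Delta_t(a)$
\STATE $\xi_t(a)\gets\big(1-z_t(a)+z_t(a)^2/2\big)\big/\big(1+\overline{z_t^2}(a)/2\big)$, \ $b_t(a)\gets\sigma_t(a)+\overline{\sigma_t}(a)$
\STATE $g_t(a)\gets\eta_t^{-1}\ln\xi_t(a)+\eta_tb_t(a)/2$, \ $G_t(a)\gets G_{t-1}(a)+g_t(a)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} states the method. In it, $P_t^+$ is the pseudo-inverse and bars refer to $\pi_t$. The factor $\xi_t(a)$ is always positive and replaces the usual $e^{-z_t(a)}$. It averages to one at each vertex, so the analysis never needs a bound on the estimated loss of a whole super arm. The bonus $b_t(a)$ pays for the estimation error of arc $a$. Its mean total along a route is at most $4d$, however large $\Gamma$ is.

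Section~\ref{sec:zdd} constructs a route graph $\Gamma_{\eps,\delta}$ from any ZDD with $|V|$ vertices. It yields the following any-time guarantees, which are proved in the supplementary material. The constants in $O(\cdot)$ are absolute, and those in $O_\eps(\cdot)$ depend only on $\eps$.

\begin{thm}\label{thm:hp}
Let $\eps\in(0,1]$ and $\delta\in(0,1)$. For every $\cS$, every adaptive adversary and every $T$, \alg$(\Gamma_{\eps,\delta},\delta)$ satisfies
\[
\Reg_T\le O\big(\eps^{-1}\sqrt{dT\ln(K/\delta)}\big)
\]
with probability at least $1-\delta$. The construction of $\Gamma_{\eps,\delta}$, and each round, take $O_\eps\big(d|V|(|V|/\delta)^\eps+d^3\ln(|V|/\delta)\big)$ operations.
\end{thm}

\begin{thm}\label{thm:exp}
With $\delta=1/2$, the same algorithm satisfies $\E[\Reg_T]\le O(\eps^{-1}\sqrt{dT\ln K})$.
\end{thm}

Neither bound involves $\lambda$ or $|V|$. Moreover $d\lambda/m+m\ln K/\lambda\ge2\sqrt{d\ln K}$, so for fixed $\eps$ the order in Theorem~\ref{thm:exp} never exceeds that of the second bound in~\eqref{eq:old}.

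\section{\alg\ on compressed decision sets}\label{sec:zdd}

\subsection{ZDDs and shortcuts}

A ZDD is a DAG with vertex set $V$, a root, and two terminals $0$ and $1$. Each non-terminal vertex has a label in $[d]$, a $0$-arc and a $1$-arc, and labels increase along arcs. The routes from the root to terminal $1$ correspond bijectively to the super arms: a route represents the set of labels at which it takes the $1$-arc. We assume that the ZDD is reduced, so every non-terminal vertex lies on such a route. Hence $d+2\le|V|\le dK+2$. We discard terminal $0$ and the arcs entering it.

Let $n(v)$ be the number of routes from $v$ to terminal $1$; it does not increase along arcs. Fix an integer $B\ge2$ and put $k:=\lfloor\log_Bd\rfloor+1$. A route $v_0\to\dots\to v_s$ with $s\ge1$ is \emph{narrow} if $n(v_{s-1})>n(v_0)/B$. Single arcs are narrow, and so are all subroutes of a narrow route. A \emph{shortcut} is a narrow route of length $jB^i$ with $1\le j<B$ and $0\le i<k$. The graph $\Gamma(B)$ has one arc $a$ from $v_0$ to $v_s$ for each shortcut, and $\phi(a)$ is the indicator of the arms selected along it.

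\begin{lem}\label{lem:short}
$\Gamma(B)$ is a route graph with $N\le2kB^2|V|$ and $H=k(\lfloor\log_BK\rfloor+1)$. It can be built in $O(dkB^2|V|)$ operations. The maps $\theta\mapsto(\theta^\top\phi(a))_a$ and $c\mapsto\sum_ac(a)\phi(a)$ can be evaluated in $O(N)$ operations.
\end{lem}

\begin{proof}
Every ZDD arc is a shortcut, and every full route of $\Gamma(B)$ expands to a route of the ZDD. This gives the first two requirements.

Fix $v_0$ and $s$. Distinct routes of length $s-1$ from $v_0$ have disjoint sets of completions, so fewer than $B$ of them have more than $n(v_0)/B$ completions. Thus fewer than $2B$ narrow routes of length $s$ start at $v_0$. There are fewer than $kB$ permitted lengths, which bounds $N$.

Cut the route of a super arm greedily into maximal narrow pieces. By maximality, each piece except the last satisfies $n(v_s)\le n(v_0)/B$. Hence there are at most $\lfloor\log_BK\rfloor+1$ pieces. The base-$B$ expansion of its length cuts each piece into at most $k$ shortcuts.

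A shortcut of length greater than one is a concatenation of two shorter shortcuts, since $jB^i=(j-1)B^i+B^i$ and $B^i=(B-1)B^{i-1}+B^{i-1}$. Depth-first search from each vertex lists the narrow routes in $O(Bd|V|)$ operations, and the two parts of each shortcut are then located in $O(d)$ operations. The first map is evaluated by adding the values of the two parts, in order of increasing length. The second is evaluated by passing each coefficient down to the two parts, in order of decreasing length.
\end{proof}

If $K>d$, we define $\Gamma_{\eps,\delta}:=\Gamma(B)$ with $B=\lceil(|V|/\delta)^{\eps/3}\rceil$. If $K\le d$, we let $\Gamma_{\eps,\delta}$ consist of $K$ parallel arcs, one per super arm, so that $(N,H)=(K,1)$.

\subsection{Sampling and computing moments}\label{sec:dp}

We compute $\rho$ by the following result of Cohen et al.~\cite[Theorem 3.2]{ccly}, applied within the span of the vectors $m(a)$. Let $d'\le d$ be the dimension of this span. Start from the uniform distribution and iterate $\rho(a)\gets\rho(a)\,m(a)^\top M(\rho)^+m(a)/d'$. Then the average of $O(\ln N)$ iterates satisfies~\eqref{eq:design}.

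\begin{lem}\label{lem:time}
A round of \alg\ on $\Gamma_{\eps,\delta}$ takes $O((dN+d^3)\ln N)$ operations.
\end{lem}

\begin{proof}
If $K\le d$, direct computation with the $K$ vectors suffices. Otherwise put $f(a):=q(a\in R)>0$, and let $g,h$ be real functions on arcs. Give arc $a$ the weight $w(a)(1+sg(a))(1+s'h(a))$ in the ring $\R[s,s']/(s^2,s'^2)$. The product of these weights along $R$ is $(1+sg(R))(1+s'h(R))\prod_{a\in R}w(a)$. One forward and one backward pass sum this product over the full routes through each arc. So $O(N)$ operations give $\pi(a)$, $f(a)$, and the conditional means of $g(R)$, $h(R)$ and $g(R)h(R)$ given $a\in R$, for all $a$.

Taking $g(a)=\theta^\top\phi(a)$ gives all $\theta^\top m(a)$, and hence all $\theta^\top\Delta(a)$. For any function $F$ of the route,
\[
\E_q[F(R)\phi(R)]=\sum_af(a)\,\E_q[F(R)\mid a\in R]\,\phi(a).
\]
With $F(R)=g(R)(1-\gamma_t+\gamma_th(R))$ and $h=\rho/f$, the left side is $P_t\theta$. With $F(R)=h(R)$ and $h=c/f$, it is $\sum_ac(a)m(a)$. By Lemma~\ref{lem:short}, each of these products costs $O(N)$.

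Thus $P_t$ and $M(\rho)$ can be formed column by column in $O(dN)$ operations. Writing either pseudo-inverse as $CC^\top$ costs $O(d^3)$. Using the columns of $C$ as $\theta$ then gives all the required quadratic forms in $O(dN)$ operations. The design needs $O(\ln N)$ such steps. Finally, to sample from $q(\cdot\mid a\in R)$, walk forward from the head of $a$ using $\pi$, and backward from its tail, choosing incoming arcs in proportion to $f$.
\end{proof}

\section{Computational price of high confidence}

The running time in Theorem~\ref{thm:hp} contains a small power of $1/\delta$. For $m$-sets no such factor is needed~\cite{bcc}. For general ZDDs, it cannot be replaced by a power of $\ln(1/\delta)$, even against oblivious adversaries.

\begin{thm}\label{thm:hard}
Let $C>0$ and $\alpha\in[0,1/2)$ be constants. Suppose that a randomized algorithm, given a ZDD, $T$ and $\delta$, runs in time polynomial in $|V|$, $T$ and $\ln(1/\delta)$. Suppose also that for every fixed loss sequence it satisfies
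\[
\Reg_T\le C(\ln 2d)^{\alpha}\sqrt{dT\ln(K/\delta)}
\]
with probability at least $1-\delta$. Then $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{(\ln n)^{O(1)}})$. If $\alpha=0$, then $\mathrm{NP}=\mathrm{RP}$.
\end{thm}

The next result shows that the restriction $\alpha<1/2$ is the right one.

\begin{thm}\label{thm:match}
There is an algorithm that, given a ZDD, $T$ and $\delta$, uses $|V|^{O(1)}$ operations per round and satisfies $\Reg_T\le O(\sqrt{\ln 2d}\,\sqrt{dT\ln(K/\delta)})$ with probability at least $1-\delta$ against every adaptive adversary.
\end{thm}

\section{Conclusion}

We showed that the minimax regret $O(\sqrt{dT\ln(K/\delta)})$ is attainable on every ZDD as an any-time guarantee, with an overhead of $(|V|/\delta)^\eps$ relative to \textsc{CombWM}. If the running time must be polynomial in $\ln(1/\delta)$, the best worst-case regret is larger by a factor $(\ln d)^{1/2-o(1)}$, unless NP has randomized quasi-polynomial algorithms. We have not optimized constants, analyzed rounding errors or run experiments. Whether the overhead can be lowered to $(|V|/\delta)^{o(1)}$ remains open.

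\newpage
\begin{center}\textbf{\large Supplementary material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Sections~\ref{s:conc} and~\ref{s:pre} collect tools. Sections~\ref{s:hp}--\ref{s:match} prove Theorems~\ref{thm:hp}--\ref{thm:match} in order. Throughout, $\E_t$ denotes expectation conditional on the first $t-1$ rounds and on $\ell_t$.

\section{Concentration inequalities}\label{s:conc}

We use two standard facts about a sequence $(Y_t)$ in which $Y_t$ is determined by the first $t$ rounds. Each conclusion holds with probability at least $1-\delta$.
\begin{itemize}
\item[(C1)] If $\E_t[e^{Y_t}]\le1$ for all $t\le T$, then $\sum_{t\le T}Y_t\le\ln(1/\delta)$. This is Markov's inequality for $\exp(\sum_tY_t)$.
\item[(C2)] If $|Y_t|\le1$ for all $t\le T$, then $\sum_{t\le T}(Y_t-\E_tY_t)\le\sqrt{2T\ln(1/\delta)}$. This is the Azuma--Hoeffding inequality.
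\end{itemize}

\section{Preliminaries for the proofs}\label{s:pre}

Let $\mu_t:=\E_{q_t}[\phi(R)]$ and $Q_t:=\E_{q_t}[\phi(R)\phi(R)^\top]$. Since $\gamma_t\le1/2$, we have $Q_t\preceq2P_t$. Recall that if $P\succeq0$ and $xx^\top\preceq cP$, then $x^\top P^+x\le c$.

\begin{lem}[Basic results]\label{lem:basic}
For every round $t$, arc $a$ and full route $R$,
\begin{gather}
\overline{\Delta_t}(a)=0,\qquad \Delta_t(R)=\phi(R)-\mu_t,\label{b1}\\
\E_t[z_t(a)]=\eta_t\ell_t^\top\Delta_t(a),\qquad\E_t[z_t(a)^2]\le\eta_t^2\sigma_t(a),\label{b2}\\
\E_{R'\sim q_t}[b_t(R')]\le4d,\qquad0\le b_t(R)\le8d/\eta_t.\label{b3}
\end{gather}
\end{lem}

\begin{proof}
We omit the index $t$. The identity $\overline\Delta=0$ is immediate from the definition. Let $\nu_v$ be the expected sum of $\phi$ along the walk from $v$ to the terminal. Given that the walk visits $v$, its parts before and after $v$ are independent. For $a=(v,v')$, the expected prefix therefore cancels in $m(a)-\overline m(a)$, leaving $\Delta(a)=\phi(a)+\nu_{v'}-\nu_v$. Summing along $R$ proves~\eqref{b1}.

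As $q$ has full support, the range of $P$ is the span of $\{\one_X:X\in\cS\}$, which contains $\Delta(a)$. Hence $\E_t[\hat\ell^\top\Delta(a)]=\ell^\top PP^+\Delta(a)=\ell^\top\Delta(a)$. Since $|c_t|\le1$, also $\E_t[(\hat\ell^\top\Delta(a))^2]\le\Delta(a)^\top P^+PP^+\Delta(a)=\sigma(a)$. This proves~\eqref{b2}.

By~\eqref{b1}, the vectors $\Delta(a)$ met by the walk are martingale differences with sum $\phi(R)-\mu$. Their cross moments vanish, so
\[
\E_q\Big[\sum_{a\in R}\Delta(a)\Delta(a)^\top\Big]=Q-\mu\mu^\top\preceq2P.
\]
Taking the trace against $P^+$ gives $\E_q[\sigma(R)]\le2d$. Conditioning on the current vertex at each step gives $\E_q[\overline\sigma(R)]=\E_q[\sigma(R)]$. Thus $\E_q[b(R)]\le4d$.

By Jensen's inequality, $\E_u[\phi(R)\phi(R)^\top]\succeq M(\rho)$. Then~\eqref{eq:design} gives $m(a)m(a)^\top\preceq(2d/\gamma)P=P/\eta$, so $m(a)^\top P^+m(a)\le1/\eta$ for all $a$. The triangle inequality yields $\sigma(a)\le4/\eta$, and hence $b(a)\le8/\eta$. A full route has at most $d$ arcs, which completes~\eqref{b3}.
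\end{proof}

\section{Proof for the high-probability regret bound}\label{s:hp}

We first prove an explicit bound for an arbitrary route graph.

\begin{thm}\label{thm:detail}
Let $\Gamma$ have parameters $(N,H)$, and let $\Lambda=H\ln(2N/\delta)$. For every $T$ and $y\ge0$, \alg$(\Gamma,\delta)$ satisfies
$\Reg_T\le18(1+y)\sqrt{dT\Lambda}$ with probability at least $1-\delta e^{-y}$.
\end{thm}

Given $X\in\cS$, choose a full route $R$ with $\phi(R)=\one_X$ and $|R|\le H$. By~\eqref{b1},
\begin{equation}\label{eq:dec}
\sum_{t=1}^T(c_t-\ell_t^\top\one_X)
=G_T(R)+\sum_{a\in R}\sum_{t=1}^TY_t(a)+\sum_{t=1}^T(c_t-\ell_t^\top\mu_t),
\end{equation}
where $Y_t(a):=-\ell_t^\top\Delta_t(a)-g_t(a)$. The next three lemmas treat the three terms.

\begin{lem}\label{lem:one}
Every full route $R$ with $|R|\le H$ satisfies $G_T(R)\le\frac{2H\ln N}{\eta_T}+4d\sum_{t=1}^T\eta_t$.
\end{lem}

\begin{proof}
By~\eqref{b1} we have $\overline{z_t}=0$, so $\overline{\xi_t}=1$. Thus $\pi_t(a)\xi_t(a)$ are the transition probabilities of another walk, and $\E_{q_t}[\prod_{a\in R'}\xi_t(a)]=1$. By~\eqref{b3}, $0\le\eta_t^2b_t(R')/2\le4d\eta_t\le1$ for every full route $R'$. The Cauchy--Schwarz inequality and $e^x\le1+2x$ on $[0,1]$ give
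\begin{equation}\label{eq:stab}
\E_{q_t}\big[e^{\eta_tg_t(R')/2}\big]
\le\E_{q_t}\Big[\prod_{a\in R'}\xi_t(a)\Big]^{1/2}\E_{q_t}\big[e^{\eta_t^2b_t(R')/2}\big]^{1/2}
\le(1+4d\eta_t^2)^{1/2}\le e^{2d\eta_t^2}.
\end{equation}
Define $\Psi_t(\eta):=\frac2\eta\ln\E_{q_1}[e^{\eta G_t(R')/2}]$, which is non-decreasing in $\eta$ by Jensen's inequality. Since $q_t(R')\propto q_1(R')e^{\eta_tG_{t-1}(R')/2}$, inequality~\eqref{eq:stab} says that $\Psi_t(\eta_t)\le\Psi_{t-1}(\eta_t)+4d\eta_t$. As $\Psi_0=0$ and $\eta_t$ is non-increasing, $\Psi_T(\eta_T)\le4d\sum_t\eta_t$. Finally, $q_1(R)=\prod_{a\in R}|\mathrm{sib}(a)|^{-1}\ge N^{-H}$, so $\Psi_T(\eta_T)\ge G_T(R)-2H\ln N/\eta_T$.
\end{proof}

\begin{lem}\label{lem:two}
Let $\delta'\in(0,1)$. With probability at least $1-\delta'/2$, every arc $a$ satisfies $\sum_{t=1}^TY_t(a)\le\frac2{\eta_T}\ln\frac{2N}{\delta'}$.
\end{lem}

\begin{proof}
For real $z$, the numbers $1\pm z+z^2/2$ are positive and have product $1+z^4/4\ge1$. With $z=z_t(a)$ and $s=\overline{z_t^2}(a)$, the AM--GM inequality therefore gives
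\[
\xi_t(a)^{-1/2}\le\sqrt{(1+z+z^2/2)(1+s/2)}\le1+\frac z2+\frac{z^2+s}4 .
\]
By~\eqref{b2} and $1+x\le e^x$, we get $\E_t[\xi_t(a)^{-1/2}]\le\exp(\eta_t\ell_t^\top\Delta_t(a)/2+\eta_t^2b_t(a)/4)$. Both $\Delta_t$ and $b_t$ are determined before $R_t$ is drawn, so this is the statement $\E_t[e^{\eta_tY_t(a)/2}]\le1$. Since $\eta_T\le\eta_t$, Jensen's inequality gives $\E_t[e^{\eta_TY_t(a)/2}]\le1$. Apply (C1) and a union bound over the $N$ arcs.
\end{proof}

\begin{lem}\label{lem:three}
Let $\delta'\in(0,1)$. With probability at least $1-\delta'/2$,
$\sum_{t=1}^T(c_t-\ell_t^\top\mu_t)\le4d\sum_{t=1}^T\eta_t+\sqrt{2T\ln(2/\delta')}$.
\end{lem}

\begin{proof}
All costs lie in $[-1,1]$, so $\E_t[c_t]-\ell_t^\top\mu_t\le2\gamma_t=4d\eta_t$. Apply (C2) to $c_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detail}]
If $T<4d\Lambda$, then $\Reg_T\le2T\le4\sqrt{dT\Lambda}$. Otherwise $\eta_T=\frac12\sqrt{\Lambda/(dT)}$. Put $\delta'=\delta e^{-y}$. By~\eqref{eq:dec} and Lemmas~\ref{lem:one}--\ref{lem:three}, with probability at least $1-\delta'$,
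\[
\Reg_T\le\frac{4H}{\eta_T}\ln\frac{2N}{\delta'}+8d\sum_{t=1}^T\eta_t+\sqrt{2T\ln\frac2{\delta'}} .
\]
As $N\ge2$, we have $H\le\Lambda$, and so $H\ln(2N/\delta')\le(1+y)\Lambda$. Also $\sum_t\eta_t\le\sqrt{\Lambda T/d}$. The three terms are thus at most $8$, $8$ and $2$ times $(1+y)\sqrt{dT\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
By Theorem~\ref{thm:detail} with $y=0$, the regret bound follows from
\begin{equation}\label{eq:Lambda}
\Lambda=O(\eps^{-2}\ln(K/\delta)).
\end{equation}
If $K\le d$, then $\Lambda=\ln(2K/\delta)$, and the time bound follows from Lemma~\ref{lem:time}. Let $K>d$ and put $S:=|V|/\delta$. Then $|V|\le dK+2\le K^2$, so $\ln S\le2\ln(K/\delta)$. Since $S^{\eps/3}\le B\le2S^{\eps/3}$ and $d\le S$, Lemma~\ref{lem:short} gives
\[
k\le\min\{d,4/\eps\},\qquad N\le8kS^{2\eps/3}|V|,\qquad H\le\frac4\eps\Big(1+\frac{3\ln K}{\eps\ln S}\Big).
\]
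Hence $\ln(2N/\delta)=O(\ln S)$ and $\Lambda=O(\eps^{-1}\ln S+\eps^{-2}\ln K)$, proving~\eqref{eq:Lambda}. Both $kB^2|V|$ and $N\ln N$ are $O_\eps(|V|S^\eps)$, so Lemmas~\ref{lem:short} and~\ref{lem:time} give the time bound.
\end{proof}

\section{Proof for the expected regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Integrating the tail bound of Theorem~\ref{thm:detail} over $y\ge0$ gives $\E[\Reg_T]\le18(1+\delta)\sqrt{dT\Lambda}$. Now use~\eqref{eq:Lambda} with $\delta=1/2$.
\end{proof}

\section{Proof for the computational lower bound}\label{s:hard}

Notation introduced in this section is local to it. The first lemma builds a decision set with an efficiently testable class of \emph{plain} super arms. If a given formula is unsatisfiable, all super arms are plain. If it is satisfiable, plain super arms reveal little about certain loss vectors, so a good player is forced to play one that is not plain.

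\begin{lem}\label{lem:gadget}
Given a 3CNF formula of size $n$ and a power of two $L\ge2$, one can construct in time $n^{O(L\ln L)}$ a ZDD for a decision set $\cS$ on $d\ge10^4$ arms, together with a $d^{O(1)}$-time test for plainness, such that one arm belongs to every super arm and the following hold.
\begin{itemize}
\item[(a)] If the formula is unsatisfiable, every super arm is plain.
\item[(b)] If it is satisfiable, there is a finite family of functions $\psi_s:\cS\to[-1,1]$, each affine in $\one_X$ and with maximum $1$, such that for uniformly random $s$,
\[
\E_s[\psi_s(X)^2]\le\frac{24}{Ld}\qquad\text{for every plain }X.
\]
Moreover $A\psi_s$ is integer-valued, where $A\le Ld$ is a positive integer output by the construction.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Label cover.} We use the following consequence of the PCP theorem and parallel repetition~\cite[Section 2]{feige},~\cite{raz}. For some absolute $c_0>0$ and any $k\ge1$, one can construct in time $n^{O(k)}$ a bipartite graph with sides $U,W$, in which each $w\in W$ has degree $5^k$, and maps $\pi_e:[7^k]\to\FF_2^k$ on its edges, with the following property. For a labeling $\sigma:U\to[7^k]$, let
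\[
\mathrm{val}(\sigma):=\E_{w\in W}\max_{b\in\FF_2^k}\Pr_{e=(u,w)}[\pi_e(\sigma(u))=b].
\]
If the formula is satisfiable, some $\sigma^*$ has value $1$. Otherwise every $\sigma$ has value at most $2^{-c_0k}$. Choose $k=O(\ln L)$ with $5^k\ge L$ and $2^{-c_0k}\le1/L$.

\emph{One level.} Number the edges at each $w$ by $\FF_{5^k}$, and identify $[L]$ with a subset of that field. Put $G:=W\times\FF_{5^k}^2\times\FF_2^k$ and $I:=G\times[L]$. For $i=(g,h)$ with $g=(w,a,a',\omega)$, let $e=(u,w)$ be the edge numbered $a+a'h$. Call $u$ the \emph{owner} of $i$, and set
\[
\chi_\sigma(i):=(-1)^{\langle\omega,\pi_e(\sigma(u))\rangle}.
\]
Order $I$ so that indices with the same owner are consecutive. Let $\Pi$ be the orthogonal projection of $\R^I$ that averages over $h$.

In the satisfiable case, $\chi_{\sigma^*}(g,h)$ does not depend on $h$. In general, for $h\ne h'$ and uniform $(a,a')$, the two edges at $w$ are independent and uniform. Averaging over $\omega$ shows that $\E_g[\chi_\sigma(g,h)\chi_\sigma(g,h')]$ is the probability that their projected labels agree, which is at most $\mathrm{val}(\sigma)$. In the unsatisfiable case we therefore have
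\begin{equation}\label{eq:sound}
\|\Pi\chi_\sigma\|^2=|I|\,\E_g\Big[\Big(\frac1L\sum_h\chi_\sigma(g,h)\Big)^2\Big]\le\frac{2|I|}L\qquad\text{for all }\sigma.
\end{equation}

\emph{Nesting $L$ levels.} Put $D:=|I|^L\ge10^4$, $m_l:=L^{L-l}$ for $l\in[L]$, and $J:=\sum_lm_l$. Fix $\tau:\Z_J\to[L]$ taking each value $l$ exactly $m_l$ times. A uniformly random \emph{seed} $s$ has the following independent components.
\begin{itemize}
\item A uniform shift $j_0\in\Z_J$. The \emph{level} of slot $j\in\Z_J$ is $l(j):=\tau(j+j_0)$.
\item Sign vectors $\alpha_0\in\{\pm1\}^{\Z_J}$ and $\alpha_1,\dots,\alpha_L\in\{\pm1\}^G$ with $\E[\alpha_r\alpha_r^\top]=\mathrm{Id}$. Each is a random row of the smallest sufficiently large Sylvester--Hadamard matrix, with surplus columns removed.
\item Random non-constant rows $\beta_1,\dots,\beta_L$ of the Sylvester--Hadamard matrix of order $L$. Each sums to zero, and $\E[\beta_r\beta_r^\top]\preceq\frac L{L-1}\mathrm{Id}$.
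\end{itemize}
There are at most $2J^2(2|I|)^L\le2(JD)^2$ seeds. Write $i_r=(g_r,h_r)$. Let $\mathcal Y_s$ consist of all sign vectors on $\Z_J\times I^L$ of the form
\begin{equation}\label{eq:y}
y(j,i_1,\dots,i_L)=\alpha_0(j)\,\alpha_l(g_l)\chi_\sigma(i_l)\prod_{r\in[L]\setminus\{l\}}\alpha_r(g_r)\beta_r(h_r),\qquad l=l(j),
\end{equation}
where $\sigma$ is chosen freely for each prefix $(j,i_1,\dots,i_{l-1})$.

The super arms encode the pairs $(s,y)$ with $y\in\mathcal Y_s$. The first arm is always selected, and the next arms give $s$ in binary. The remaining $JD$ arms, in lexicographic order, mark the coordinates where $y=1$. Thus $JD\le d\le2JD=n^{O(L\ln L)}$.

For fixed $s$, group the coordinates by $(j,i_1,\dots,i_{l(j)-1})$ and the owner of $i_{l(j)}$. These blocks are intervals, and $\mathcal Y_s$ is a product over the blocks of explicit lists of at most $7^k\le d$ patterns. A decision tree for $s$, followed by a chain of tries for these lists, is a ZDD for $\cS$. It can be built and reduced in time $d^{O(1)}$.

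Let $\Pi_l$ be the projection that averages over $h_l$. We call the super arm $(s,y)$ \emph{plain} if
\[
F(y):=\sum_{l=1}^L\frac{\|\Pi_ly\|^2}{m_lD}\le4 .
\]

\emph{Proof of (a).} Fix $l$ and consider the contribution of each slot to $\|\Pi_ly\|^2$. In a slot of level below $l$, expression~\eqref{eq:y} depends on $h_l$ only through the factor $\beta_l(h_l)$, so the contribution is zero. Each of the $m_l$ slots of level $l$ contributes at most $2D/L$, by~\eqref{eq:sound} applied with all indices other than $i_l$ fixed. There are at most $m_l/(L-1)\le2m_l/L$ slots of higher level, each contributing at most $D$. Hence $\|\Pi_ly\|^2\le4m_lD/L$, and $F(y)\le4$.

\emph{Proof of (b).} Let $y_s\in\mathcal Y_s$ use $\sigma^*$ for every prefix. Define
\[
\theta_s(j,\cdot):=\frac{y_s(j,\cdot)}{Lm_{l(j)}D},\qquad \psi_s(X):=\theta_s^\top y\quad\text{when $X$ encodes }(s',y).
\]
Then $\|\theta_s\|_1=\theta_s^\top y_s=1$, and $A\theta_s$ is integral for $A:=Lm_1D\le Ld$.

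Fix $y$. In $\E_s[(\theta_s^\top y)^2]$, terms from distinct slots vanish because of $\alpha_0$. Slot $j$ has level $l$ with probability $m_l/J$. Given this, $y_s(j,\cdot)$ is, up to sign, a tensor product of $L$ independent vectors in $\R^I$. The $l$-th has second-moment matrix $L\Pi$, since $\chi_{\sigma^*}$ does not depend on $h$. Each of the others has second-moment matrix at most $\frac L{L-1}\mathrm{Id}$. As $(\frac L{L-1})^{L-1}\le3$,
\[
\E_s[(\theta_s^\top y)^2]\le\sum_{l=1}^L\frac{m_l}J\cdot\frac{3L\,\|\Pi_ly\|^2}{(Lm_lD)^2}=\frac{3F(y)}{LJD}\le\frac{6F(y)}{Ld}.\qedhere
\]
\end{proof}

We also need bounded, discrete noise under which small shifts are hard to detect.

\begin{lem}\label{lem:noise}
Let $A,M$ be positive integers with $\kappa:=A/M\le1/8$. Let $p(z)\propto(M^2-z^2)^2$ on the integers $|z|\le M$, and let $p_0$ be $p$ conditioned on $|z|\le M-2A$. For every integer $a$ with $|a|\le A$,
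\[
\KL\big(p_0\,\|\,p(\cdot+a)\big)\le100a^2/M^2+256\kappa^3 .
\]
\end{lem}

\begin{proof}
The terms with $|z|\le M/2$ show that the normalizing constant is at least $M^5/2$. Hence $p(z)\le8(M\pm z)^2/M^3$ for both signs. The conditioning removes mass at most $4A\cdot8(2A)^2/M^3=128\kappa^3\le1/2$. So $p_0\le2p$ and $\ln(p_0/p)\le256\kappa^3$ on the support of $p_0$. By symmetry of $p$ and $p_0$,
\[
\E_{p_0}\ln\frac{p(z)}{p(z+a)}
=\frac12\E_{p_0}\ln\frac{p(z)^2}{p(z+a)p(z-a)}
=-\sum_{\pm}\E_{p_0}\ln\Big(1-\frac{a^2}{(M\pm z)^2}\Big).
\]
Now use $-\ln(1-x)\le4x/3$ on $[0,1/4]$ and $\E_{p_0}[(M\pm z)^{-2}]\le2M\cdot16/M^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:gadget} with $L$ such that
\begin{equation}\label{eq:L}
\sqrt L\ge3000\,C(\ln2d)^\alpha .
\end{equation}
Since $\ln d=O(L\ln L\ln n)$, we can take $L=(\ln n)^{O(1)}$ when $\alpha<1/2$, and $L=O(1)$ when $\alpha=0$. Deleting unused arms, if there are any, only strengthens the assumed regret bound. Set
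\[
\kappa:=\frac1{Ld},\qquad M:=\frac A\kappa,\qquad\delta:=2^{-d},\qquad T:=\Big\lfloor\frac{d}{10^5\kappa^3}\Big\rfloor .
\]
Run the assumed algorithm for $T$ rounds with feedback $Z_t/(2M)$, where the $Z_t\sim p_0$ are independent. This is a valid loss sequence, supported on the common arm. Stop and accept as soon as the algorithm chooses a super arm that is not plain. The test takes time $n^{O(L\ln L)}$, and by (a) it never accepts an unsatisfiable formula.

Suppose the formula is satisfiable. In \emph{environment $s$}, the cost of $X$ in round $t$ is $(Z_t-A\psi_s(X))/(2M)$ with independent $Z_t\sim p$. These costs lie in $[-1,1]$. They are linear in $\one_X$, because constant terms can be charged to the common arm. Let $\mathbb P_s$ be the law of the transcript in this environment, stopped at the first non-plain choice and before its feedback. Let $\mathbb P_0$ be the law of the transcript in the test, which does not depend on $s$. The chain rule, Lemma~\ref{lem:noise} and (b) give
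\[
\E_s\KL(\mathbb P_0\|\mathbb P_s)\le T(100\kappa^2\cdot24\kappa+256\kappa^3)\le0.03d .
\]

Let $\mathcal E$ be the event that all $T$ choices are plain, and let $\mathcal E_s:=\mathcal E\cap\{\sum_t\psi_s(X_t)\le T/2\}$. We have $\kappa^2T\ge Ld^2/(2\cdot10^5)$ and $\ln(K/\delta)\le2d$. So in environment $s$, on the event $\mathcal E_s$,
\[
\Reg_T\ge\frac{\kappa T}4>\frac{\sqrt L}{3000}\sqrt{dT\ln(K/\delta)} .
\]
By~\eqref{eq:L} and the assumed guarantee, applied conditionally on the noise, $\mathbb P_s(\mathcal E_s)\le2^{-d}$. Data processing gives $\mathbb P_0(\mathcal E_s)\,d\ln2\le\KL(\mathbb P_0\|\mathbb P_s)+\ln2$. Thus $\E_s\mathbb P_0(\mathcal E_s)\le0.05+1/d$.

For each transcript in $\mathcal E$, property (b) and Jensen's inequality give $\E_s[(\frac1T\sum_t\psi_s(X_t))^2]\le24\kappa$. By Markov's inequality, $\E_s\mathbb P_0(\mathcal E\setminus\mathcal E_s)\le96\kappa$. Altogether $\mathbb P_0(\mathcal E)\le0.1$.

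Finally, $p_0$ has integer weights of size $d^{O(1)}$, so it can be sampled exactly by rejection from fair bits. Abort and reject if this takes too long; a polynomial cutoff makes that event have probability at most $0.1$. The test then accepts every satisfiable formula with probability at least $0.8$, which proves both claims.
\end{proof}

\section{Proof for the matching upper bound}\label{s:match}

We use exponential weights with a variance bonus as in~\cite{bartlett,zl}. Following the idea of~\cite{bcc}, we replace the quadratic bonus by a tractable majorant. Here the majorant comes from bisecting the order of the arms. We write $x=\one_X$, and $Q(q):=\E_q[xx^\top]$ for a distribution $q$ on $\cS$.

For $0\le i\le d$, let $v_i$ be the first vertex on the route of $X$ whose label exceeds $i$, where terminal $1$ has label $d+1$. Super arms correspond to the sequences $(v_0,x_1,v_1,\dots,x_d,v_d)$ from the root to terminal $1$ in which each triple $(v_{i-1},x_i,v_i)$ is consistent with the ZDD. Recursive bisection of $(0,d]$ gives $2d-1$ intervals of total length at most $D-1$, where $D:=1+d(\lceil\log_2d\rceil+1)$. For $I=(i,j]$, let $\zeta_I:=(v_i,v_m,v_j)$ if $I$ is split at $m$, and $\zeta_I:=(v_i,x_j,v_j)$ if $j=i+1$. Call a function on $\cS$ \emph{local} if it has the form $\sum_If_I(\zeta_I)$. Affine functions of $x$ are local.

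\begin{lem}\label{lem:major}
Let $q\propto e^f$ with $f$ local, and let $M\ge1$. In $|V|^{O(1)}$ operations one can sample from $q$, compute $Q(q)$, and compute a local function $b=b_{q,M}$ such that
\[
1\le b\le2dM,\qquad\E_q[b]\le D,\qquad xx^\top\preceq b(X)Q(q)\ \text{ whenever }b(X)\le M.
\]
\end{lem}

\begin{proof}
Given $(v_i,v_j)$, the variables strictly between them in the sequence are independent of the rest, for each interval $I=(i,j]$ of the bisection. Hence $q$ is generated by drawing the middle entry of each $\zeta_I$ given its outer entries, treating parents before children. A bottom-up and a top-down pass over the $O(d|V|^3)$ pairs $(I,\zeta_I)$ give these conditional laws, the marginal laws of the $\zeta_I$, and the conditional means below.

Let $x_I$ be $x$ with the coordinates outside $I$ set to zero. The draw for $I$ changes the conditional mean of $x$ by $\Delta_I:=\E_q[x_I\mid\zeta_I]-\E_q[x_I\mid v_i,v_j]$. These are martingale differences. So, with $\mu:=\E_q[x]$ and $\Sigma_I:=\E_q[\Delta_I\Delta_I^\top]$,
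\[
x=\mu+\sum_I\Delta_I,\qquad Q(q)=\mu\mu^\top+\sum_I\Sigma_I .
\]
Put $\sigma_I:=\Delta_I^\top\Sigma_I^+\Delta_I$. Then $\E_q[\sigma_I]=\mathrm{rank}\,\Sigma_I\le|I|$. As $q$ has full support, $\Delta_I$ always lies in the range of $\Sigma_I$, so $(\theta^\top\Delta_I)^2\le\sigma_I\,\theta^\top\Sigma_I\theta$ for all $\theta$. By Cauchy--Schwarz, $(\theta^\top x)^2\le(1+\sum_I\sigma_I)\,\theta^\top Q(q)\theta$. The function $b:=1+\sum_I\min\{\sigma_I,M\}$ has the required properties, since no term is truncated when $b(X)\le M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
We first build an exploration distribution. Let $M=6D$, $\beta=1/(2dM)$ and $n=\lceil12d\ln K\rceil$. Starting from the uniform distribution $q^1$, put $b^i:=b_{q^i,M}$ and $q^{i+1}\propto q^ie^{\beta b^i}$. Each normalizing factor is at most $1+2\beta D$. From $q^{n+1}(X)\le1$ we get $\sum_{i\le n}b^i(X)\le\beta^{-1}\ln K+2Dn\le3Dn$. So for each $X$, at least half of the indices $i$ satisfy $b^i(X)\le M$. Therefore $u:=\frac1n\sum_{i\le n}q^i$ satisfies $xx^\top\preceq12D\,Q(u)$ for all $X\in\cS$.

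Set $\eta=\sqrt{\ln(K/\delta)/(DT)}$ and $\gamma=12D\eta$. If $\gamma>1/2$, the theorem follows from $\Reg_T\le2T$. Otherwise start from the uniform $q_1$, draw $X_t\sim p_t:=(1-\gamma)q_t+\gamma u$, and put $P_t:=Q(p_t)$, $\hat\ell_t:=c_tP_t^+\one_{X_t}$ and $b_t:=b_{q_t,1/\eta}$. Update
\[
q_{t+1}(X):=q_t(X)\exp\big(-\eta\hat\ell_t^\top x+2\eta^2b_t(X)\big)/W_t,
\]
where $W_t$ normalizes. The logarithm of $q_t$ remains local.

Exploration gives $x^\top P_t^+x\le1/\eta$ for all $X$, and hence $|\eta\hat\ell_t^\top x|\le1$. Moreover $x^\top P_t^+x\le2b_t(X)$: this follows from Lemma~\ref{lem:major} if $b_t(X)\le1/\eta$, and from the previous bound otherwise. Computing moments as in~\eqref{b2} and using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
\begin{equation}\label{eq:mgf}
\E_t\big[e^{\pm\eta\hat\ell_t^\top x}\big]\le\exp\big(\pm\eta\ell_t^\top x+2\eta^2b_t(X)\big).
\end{equation}
Let $y(X):=-\eta\ell_t^\top x+4\eta^2b_t(X)$. Since $4\eta^2b_t\le8d\eta\le1/3$ and $b_t\ge1$, we have $|y|\le1$ and $y^2\le5\eta^2b_t$. With $\mu_t:=\E_{q_t}[x]$, it follows that
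\[
\E_t[W_t]\le\E_{q_t}[e^{y}]\le\exp(-\eta\ell_t^\top\mu_t+9\eta^2D).
\]
Apply (C1) to this inequality, and to~\eqref{eq:mgf} for each $X$. With probability at least $1-2\delta/3$, for all $X\in\cS$,
\begin{align*}
\sum_t\ln W_t&\le-\eta\sum_t\ell_t^\top\mu_t+9\eta^2DT+\ln\frac3\delta,\\
\sum_t\big(\eta\hat\ell_t^\top x-2\eta^2b_t(X)\big)&\le\eta\sum_t\ell_t^\top x+\ln\frac{3K}\delta .
\end{align*}
The two left sides add up to $\ln(q_1(X)/q_{T+1}(X))\ge-\ln K$. Hence
\[
\sum_t\ell_t^\top(\mu_t-x)\le\frac3\eta\ln\frac{3K}\delta+9\eta DT.
\]
By (C2), $\sum_t(c_t-\ell_t^\top\mu_t)\le2\gamma T+\sqrt{2T\ln(3/\delta)}$ with probability at least $1-\delta/3$. Adding the last two bounds gives $\Reg_T\le O(\sqrt{DT\ln(K/\delta)})$, and $D=O(d\ln2d)$.
\end{proof}

\end{document}
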